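\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Rank Proof of Validity for Topology-Aware Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction for stream networks calibrates an ellipsoid on residuals that
only approximate the underlying i.i.d.\ errors. The validity theorem of Zhang et al.\
bounds the resulting coverage gap, and its proof rests on uniform estimates for two
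empirical distribution functions. We give a half-page proof that uses neither. The
rank of the true test score is uniform, estimation changes this rank by little on
average, and Markov's inequality finishes the argument. In the setting where the
original proof operates, the gap is at most $4\sqrt{L\omega}+1/(n+1)$, which is smaller
than the original bound for all parameter values. Here $n$ is the calibration size,
$\omega$ measures the score error, and $L$ bounds the score density. The original
proof also drops the conditioning on the test covariate. For covariates built from
past observations, we prove the original bound outside a set of probability
$(16n)^{-71}$ and show that an exceptional set is necessary.
\end{abstract}

\section{Introduction}

Measurements along a river or a highway are correlated through the flow, so forecasts
at several sites call for a joint prediction set. The method \texttt{STACI} of Zhang,
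Wang, Song, Yu, Ding and Zhu \cite{staci} uses an ellipsoid whose shape combines a
sample covariance with a covariance derived from the network. Its radius is a quantile
of recent nonconformity scores.

The scores are computed from a fitted model and an estimated matrix, so they need not
be exchangeable. The main theorem of \cite{staci}, their Theorem~1, states that coverage
is nevertheless close to nominal. Its proof has four parts:
($i$) a bound on the score errors, with Chebyshev's inequality;
($ii$) the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality for the true scores;
($iii$) a uniform comparison of the empirical distribution functions of the true and
estimated scores, after discarding badly estimated ones; and
($iv$) a transfer of these estimates to the random test score.

Coverage, however, depends on one integer, the rank of the test score. We work with
that integer directly. The contributions are these:
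\begin{itemize}[itemsep=0pt]
\item We prove the validity theorem with no empirical distribution function and no
concentration inequality. The term of order $\sqrt{\log n/n}$ disappears, and the
variance assumption is not needed.
\item We justify the conditioning on a lagged covariate by one further application of
Hoeffding's inequality. We also give examples showing which points of the printed
statement require care.
\item We record that the efficiency theorem of \cite{staci} holds at every level, by
the classical Neyman--Pearson argument.
\end{itemize}

\section{Related Works}

The four-part argument goes back to Chernozhukov, W\"uthrich and Zhu
\cite[Theorem~2]{cwz}, who assume uniform convergence of the empirical distribution of
the true scores. Xu and Xie \cite{xuxie} used it for scalar time series. Xu, Jiang and
Xie \cite{xjx} extended it to ellipsoids, and \cite{staci} follows their version. The
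same framework has recently been applied to kernel scores \cite{meyer}. It has the
advantage of extending to mixing errors, a generality that the i.i.d.\ theorem of
\cite{staci} does not use.

A second approach applies when the fitted model is uniformly accurate. Every order
statistic then moves by at most the uniform error, as in Zhai, Cheng and Wu
\cite{zhai}. That hypothesis is unavailable here, since the calibration errors are
controlled only in mean square.

The closest idea to ours is in the stability analysis of the jackknife by Barber,
Cand\`es, Ramdas and Tibshirani \cite[Theorem~5]{jack}; see \cite{lwo} for a time series
version. They compare with an oracle procedure at a shifted level, and apply Markov's
inequality to the number of residuals that move by more than a tolerance. This gives a
lower coverage bound for an inflated interval, and a density bound then removes the
inflation. We borrow the shifted level and the use of Markov's inequality. The change
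is in what is counted: we count reversals of order with the test score. Their expected
number is linear in the score error, so no tolerance or inflation is needed and both
sides of the bound come out together. The uniformity of the oracle rank is the basic
fact of conformal prediction \cite{vovk}.

\section{Problem}

Observations at $I$ sites follow
\[
Y_t=f(X_t)+\epsilon_t\in\mathbb{R}^I,
\]
where the errors $\epsilon_t$ are i.i.d. In \cite{staci}, the covariate $X_t$ consists
of the previous $h$ observations. The calibration times are
$\Tc=\{T-n+1,\dots,T\}$, and the subscript $*$ denotes the test time $T+1$. Let $\Hc$
be the information available before $Y_*$ is revealed. It contains $X_*$, the fitted
model $\hat f$ and the calibration errors. As usual for such a recursion, the new error
$\epsilon_*$ is independent of $\Hc$.

The residuals are $\hat\epsilon_t=Y_t-\hat f(X_t)-\bar\epsilon$. The centering
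$\bar\epsilon$ may be any $\Hc$-measurable vector, such as zero or the calibration mean
used in \cite{staci}. Thus $d_t=\|\hat\epsilon_t-\epsilon_t\|$ is $\Hc$-measurable for
every $t\in\Tc\cup\{*\}$. Let $A_n$ be an $\Hc$-measurable symmetric positive definite
matrix, and let $A$ be a fixed symmetric positive semidefinite matrix. The estimated
and true scores are
\[
\hat s_t=\hat\epsilon_t^\top A_n\hat\epsilon_t,\qquad s_t=\epsilon_t^\top A\epsilon_t .
\]
In \texttt{STACI}, $A_n$ is a convex combination of two inverse covariance estimates.
Its particular form plays no role below.

Fix $\alpha\in(0,1)$, and let $k$ be either $\lceil n(1-\alpha)\rceil$ or
$\lceil(n+1)(1-\alpha)\rceil$. Let $\hat Q$ be the $k$-th smallest of
$\{\hat s_t:t\in\Tc\}$, with $\hat Q=\infty$ if $k=n+1$. The prediction set
$\mathcal C_{T+1}(\alpha)$ contains $Y_*$ exactly when $\hat s_*\le\hat Q$. Writing
$\Pb_x$ for probability given $X_*=x$, we wish to compare $1-\alpha$ with
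\[
p(x)=\Pb_x\bigl(Y_*\in\mathcal C_{T+1}(\alpha)\bigr).
\]

\section{Proposed Framework}

\paragraph{Two Ranks}
Define
\[
R=\#\{t\in\Tc:s_t<s_*\},\qquad \hat R=\#\{t\in\Tc:\hat s_t<\hat s_*\}.
\]
Coverage is the event $\{\hat R<k\}$. The true scores are i.i.d., so $R$ is uniform on
$\{0,\dots,n\}$ when their distribution is continuous.

\paragraph{Counting Reversals}
The two ranks differ only through indices $t$ for which estimation reverses the order
of $s_t$ and $s_*$. A reversal forces $s_*$ into a short interval next to $s_t$. This
interval is known before the test error is drawn, so its probability is at most its
length times the maximal density of $s_*$. Summing over $t$ involves only the total
score error, which is the quantity that the assumptions control.

\section{Theoretical Analysis}

We treat the two properties studied in \cite{staci}:
\begin{enumerate}[itemsep=0pt]
\item Validity: conditional coverage is close to $1-\alpha$ (Theorem~\ref{thm:valid}).
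\item Efficiency: for Gaussian errors, the inverse covariance gives the smallest set
(Theorem~\ref{thm:eff}).
\end{enumerate}
The proofs are in Appendix~\ref{app:proofs}. Vector norms are Euclidean, matrix norms
are operator norms, and inequalities between random variables hold almost surely.

\subsection{Coverage Validity}

\begin{assumption}[Estimation quality]\label{as:est}
$\frac1n\sum_{t\in\Tc}d_t^2\le\nu_n^2$ and $d_*\le\nu_n$.
\end{assumption}

\begin{assumption}[Convergence of $A_n$]\label{as:mat}
$\|A_n-A\|\le\eta_n$ and $\|A\|\le r$. The sequence $\eta_n$ is the term written
$o(g(n))$ in \cite{staci}.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
The distribution function $F$ of $s_t$ is $L$-Lipschitz, and
$\|\epsilon_t\|^2\le K$, where $K=(\kappa_1+\sqrt{\kappa_2})I$ for constants
$\kappa_1,\kappa_2>0$.
\end{assumption}

\begin{remark}\label{rem:square}
The condition printed in \cite{staci} is $\|\epsilon_t\|\le\kappa_1I$, together with
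$\mathrm{Var}\,\|\epsilon_t\|^2\le\kappa_2I$. A square is missing. The proof there
deduces $\E\|\epsilon_t\|^2\le\kappa_1I$ from this condition, and the corresponding
assumption in \cite{xjx} bounds the squared norm. Example~\ref{ex:square} shows that
the square is needed. Assumption~\ref{as:reg} is weaker than
$\|\epsilon_t\|^2\le\kappa_1I$. Appendix~\ref{app:readings} covers the reading with only
a second moment bound, and also the word-for-word reading of \cite{staci}.
\end{remark}

The error parameter and the coverage bound of \cite{staci} are
\begin{align*}
\omega&=r\nu_n^2+2r\nu_n\sqrt K+\eta_nK,\\
B_n&=(4L+2L\sqrt\omega+2)\sqrt\omega+6\sqrt{\frac{\log(16n)}{n}}+\frac{\log(16n)}{n}.
\end{align*}

\begin{theorem}[Validity]\label{thm:valid}
Suppose Assumptions~\ref{as:est}--\ref{as:reg} hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $X_*$ is independent of the calibration errors, then for almost every $x$,
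\[
|p(x)-(1-\alpha)|\le4\sqrt{L\omega}+\frac1{n+1}\le B_n .
\]
Without this independence, the same bound holds for marginal coverage.
\item For arbitrary dependence between $X_*$ and the calibration errors,
\[
|p(x)-(1-\alpha)|\le B_n
\]
for all $x$ outside a set of probability at most $(16n)^{-71}$ under the law of $X_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Theorem~1 in \cite{staci} begins by replacing a probability conditional on
$X_*=x$ with an unconditional one. It thereby treats the errors as i.i.d.\ given $X_*$,
which is the hypothesis of (a). So (a) is that theorem, with a smaller bound, in the
setting where it is argued. Part (b) applies to lagged covariates, for which this
replacement is not valid. Its exceptional set cannot be removed
(Example~\ref{ex:lag}).
\end{remark}

\begin{remark}\label{rem:event}
For fitted models, Assumptions~\ref{as:est} and~\ref{as:mat} usually hold only on an
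event $G\in\Hc$ of high probability. The conditional bounds then remain true with
$\Pb_x(G^c)$ added, and the marginal bound with $\Pb(G^c)$ added. Indeed, these
assumptions enter only through inequality \eqref{eq:key} below. It holds on $G$ by the
same proof, and it holds off $G$ once its error term is increased by $1$.
\end{remark}

\subsection{Prediction Efficiency}

For $A\succ0$, let $E_A=\{z:z^\top Az\le Q_{1-\alpha}(\epsilon^\top A\epsilon)\}$, where
$Q_{1-\alpha}$ denotes the population quantile. Theorem~2 of \cite{staci} minimizes
$\vol(E_A)$ for Gaussian errors and sufficiently small $\alpha$, using a Dirichlet
representation of quadratic forms. The restriction on $\alpha$ is unnecessary.

\begin{theorem}[Efficiency]\label{thm:eff}
Let $\epsilon\sim\mathcal N(0,A_*^{-1})$ and $\alpha\in(0,1)$. Then $E_{A_*}$ has the
least volume among all Borel sets $S$ with $\Pb(\epsilon\in S)\ge1-\alpha$. The
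minimizers of $\vol(E_A)$ over $A\succ0$ are exactly the positive multiples of $A_*$.
\end{theorem}

\begin{remark}
This is the classical optimality of density level sets, familiar in conformal
prediction from \cite{lrw}. We claim no novelty for it or for its proof.
\end{remark}

\section{Examples}

In both examples $I=1$, $f=0$, $\bar\epsilon=0$ and $A_n=A$. The variable $V$ is uniform
on $[0,1]$, and $\pm$ denotes an independent fair sign.

\begin{example}[The exceptional set is needed]\label{ex:lag}
Let $\epsilon=\pm\sqrt V$, $\hat f=0$, $A=1$ and $h=n$. The assumptions hold with $L=1$
and $\omega=0$. The covariate $X_*$ lists the calibration errors, so $p(X_*)$ is the
$k$-th smallest of $n$ independent uniform variables. It exceeds $0.99$ with positive
probability. For $\alpha=1/2$ and $n=10^4$, the gap is then larger than $0.49$, while
$B_n<0.21$.
\end{example}

\begin{example}[The square is needed]\label{ex:square}
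For $M\ge1$, let $\epsilon=\pm\sqrt{M^2+MV}$ and $A=r=1/M$. Then $s_t$ is uniform on
$[M,M+1]$, so $L=1$. The unsquared conditions of Remark~\ref{rem:square} hold with
$\kappa_1=M+1$ and $\kappa_2=M^2$. Take deterministic covariates, exact calibration
residuals, and $\hat\epsilon_*=\epsilon_*+1$. Then $\nu_n=1$ and
$\omega=(1+2\sqrt{2M+1})/M$, so $B_n\to0$ as $n,M\to\infty$. But $\hat s_*>M+2$ when
$\epsilon_*>0$, and $\hat s_*\le M$ when $\epsilon_*<0$. Coverage is therefore $1/2$
for every $k\le n$.
\end{example}

\section{Limitation}

Like the theorem it reproves, Theorem~\ref{thm:valid} concerns i.i.d.\ errors and a
fixed level. It says nothing about the adaptive update of $\alpha$ in \texttt{STACI}.
For mixing errors the oracle rank need not be uniform, and a further estimate such as
that of \cite{cwz} is required. We have not optimized the constants.

\section{Conclusion}

The validity of \texttt{STACI} follows from a uniform rank and a first moment bound on
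the number of order reversals. Concentration is needed only to condition on a covariate
that depends on the calibration errors. The quadratic form of the score is used only
in the bound \eqref{eq:score} on the score errors, so the remaining steps apply to any
score satisfying that bound.

\appendix

\section{Theoretical proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}[Proof of (a)]
Since $s_t\in[0,rK]$ and $F$ is $L$-Lipschitz, we have $LrK\ge1$. If $\eta_n>r$, then
$L\omega\ge1$ and all the bounds in the theorem are trivial. So assume $\eta_n\le r$,
which gives $\|A_n\|\le2r$.

\emph{Step 1: scores.} The identity
$\hat s_t-s_t=(\hat\epsilon_t-\epsilon_t)^\top A_n(\hat\epsilon_t+\epsilon_t)
+\epsilon_t^\top(A_n-A)\epsilon_t$ gives
\begin{equation}\label{eq:point}
|\hat s_t-s_t|\le2r\,d_t\,(d_t+2\|\epsilon_t\|)+\eta_n\|\epsilon_t\|^2 .
\end{equation}
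By Assumption~\ref{as:est}, the average of $d_t$ over $\Tc$ is at most $\nu_n$. Hence
\begin{equation}\label{eq:score}
\frac1n\sum_{t\in\Tc}|\hat s_t-s_t|\le2\omega,\qquad|\hat s_*-s_*|\le2\omega .
\end{equation}

\emph{Step 2: ranks.} If $t$ is counted by $R$ but not by $\hat R$, then
$s_t<s_*\le\hat s_t+2\omega$. If it is counted by $\hat R$ but not by $R$, then
$\hat s_t-2\omega<s_*\le s_t$. Each of these two intervals is determined by $\Hc$ and has
length at most $|\hat s_t-s_t|+2\omega$. The score $s_*$ is independent of $\Hc$, and $F$
is $L$-Lipschitz. Summing over $t$, we find that the positive and negative parts of
$R-\hat R$ satisfy
\[
\E\bigl[(R-\hat R)_\pm\bigm|\Hc\bigr]
\le L\sum_{t\in\Tc}\bigl(|\hat s_t-s_t|+2\omega\bigr)\le4nL\omega .
\]

\emph{Step 3: coverage.} Put $m=\lfloor2n\sqrt{L\omega}\rfloor$. By Markov's inequality,
each of the events $\{R-\hat R>m\}$ and $\{\hat R-R>m\}$ has conditional probability at
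most $4nL\omega/(m+1)\le2\sqrt{L\omega}$. Therefore
\begin{equation}\label{eq:key}
\Pb(R<k-m\mid\Hc)-2\sqrt{L\omega}\;\le\;\Pb(\hat R<k\mid\Hc)\;\le\;
\Pb(R<k+m\mid\Hc)+2\sqrt{L\omega}.
\end{equation}
Take expectations given $X_*=x$. Under $\Pb_x$ the $n+1$ true scores are i.i.d.\ with a
continuous law, so $R$ is uniform on $\{0,\dots,n\}$. Thus
\[
\Bigl|p(x)-\frac k{n+1}\Bigr|\le\frac m{n+1}+2\sqrt{L\omega}\le4\sqrt{L\omega}.
\]
Both choices of $k$ satisfy $|k-(n+1)(1-\alpha)|\le1$, which proves the first
inequality. The second follows from $4\sqrt L\le4L+1$. Taking unconditional
expectations in \eqref{eq:key} gives the marginal bound.
\end{proof}

\begin{proof}[Proof of (b)]
Inequality \eqref{eq:key} was proved for arbitrary $X_*$, so it remains to control the
law of $R$ under $\Pb_x$. The variable $U=F(s_*)$ is uniform on $[0,1]$ and independent
of $X_*$. Given $s_*$, the rank $R$ is $\mathrm{Bin}(n,U)$. Hoeffding's inequality
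\cite{hoeffding} states that $\Pb(|Z/n-q|>u)\le2e^{-2nu^2}$ for
$Z\sim\mathrm{Bin}(n,q)$ and $u>0$. Set
\[
u=6\sqrt{\log(16n)/n},\qquad\rho(x)=\Pb_x(|R/n-U|>u).
\]
Then $\E\rho(X_*)\le2(16n)^{-72}$. By Markov's inequality, $\rho(x)\le1/(8n)$ outside a
set of probability at most $(16n)^{-71}$.

For every integer $j$, we have $|\Pb_x(R<j)-\Pb(U<j/n)|\le u+\rho(x)$. Apply this with
$j=k\pm m$ after taking expectations in \eqref{eq:key} given $X_*=x$. Since
$m/n\le2\sqrt{L\omega}$ and $1-\alpha\le k/n\le1-\alpha+2/n$, we get
\[
|p(x)-(1-\alpha)|\le4\sqrt{L\omega}+u+\frac2n+\rho(x).
\]
Outside the exceptional set this is at most $B_n$, because $2+\frac18<\log16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}

\begin{proof}
Let $\varphi$ be the density of $\epsilon$, and put $E=E_{A_*}$. Then
$E=\{\varphi\ge c\}$ for some $c>0$, and $\Pb(\epsilon\in E)=1-\alpha$. Let $S$ have
finite volume and satisfy $\Pb(\epsilon\in S)\ge1-\alpha$. The function
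$(\varphi-c)(\mathbf 1_E-\mathbf 1_S)$ is nonnegative, and integrating it gives
\[
c\,(\vol S-\vol E)\ge\Pb(\epsilon\in S)-\Pb(\epsilon\in E)\ge0 .
\]
If the volumes are equal, that function vanishes almost everywhere. Since
$\{\varphi=c\}$ is a null set, $S$ and $E$ then agree up to a null set. For $S=E_A$, this
happens exactly when $A$ is a positive multiple of $A_*$.
\end{proof}

\section{Other Readings of the Assumptions}\label{app:readings}

Nothing in this section is used above. We first consider the hypotheses of
\cite{staci} word for word: the residuals are centered at their calibration mean, and
Assumption~\ref{as:est} holds almost surely with a deterministic $\nu_n$. The bound is
then true for every $x$, with or without the square, but it carries no information.

\begin{proposition}
Suppose that $\sum_{t\in\Tc}\hat\epsilon_t=0$, that Assumptions~\ref{as:est}
and~\ref{as:mat} hold almost surely, that $F$ is $L$-Lipschitz, and that $\epsilon_t$ is
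bounded. Then $B_n\ge2$.
\end{proposition}

\begin{proof}
Let $z$ be a point of largest norm in the support of $\epsilon_t$. Centering gives
\[
\Bigl\|\frac1n\sum_{t\in\Tc}\epsilon_t\Bigr\|\le\frac1n\sum_{t\in\Tc}d_t\le\nu_n .
\]
For every neighborhood of $z$, all $n$ errors lie in it with positive probability.
Hence $\nu_n\ge\|z\|$. Since $s_t\in[0,r\|z\|^2]$, we obtain
$1\le Lr\|z\|^2\le L\omega\le B_n/2$.
\end{proof}

The theorem therefore has content when the residuals are not exactly centered, or when
the assumptions hold with high probability. Theorem~\ref{thm:valid} and
Remark~\ref{rem:event} cover these two cases. Finally, a second moment bound is enough
for part (a), at the cost of one more use of Markov's inequality.

\begin{proposition}
In Theorem~\ref{thm:valid}(a), replace $\|\epsilon_t\|^2\le K$ by
$\E\|\epsilon_t\|^2\le K$. Then, for almost every $x$,
\[
|p(x)-(1-\alpha)|\le4\sqrt{2L\omega}+\frac1{n+1}\le B_n .
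\]
\end{proposition}

\begin{proof}
Work under $\Pb_x$. From $\E s_t\le rK$ we get $F(2rK)\ge1/2$, so $LrK\ge1/4$. The case
$\eta_n>r$ is again trivial. Otherwise \eqref{eq:point} and the Cauchy--Schwarz
inequality give both bounds of \eqref{eq:score} in expectation.

Since $\hat Q$ is independent of $s_*$, for every $\tau>0$ we have
\[
|\Pb_x(\hat s_*\le\hat Q)-\Pb_x(s_*\le\hat Q)|\le L\tau+2\omega/\tau .
\]
The infimum of the right side is $2\sqrt{2L\omega}$. Now repeat Steps 2 and 3 with
$\tilde R=\#\{t\in\Tc:\hat s_t<s_*\}$ in place of $\hat R$. The intervals have length at
most $|\hat s_t-s_t|$, so $\E_x(R-\tilde R)_\pm\le2nL\omega$. With
$m=\lfloor n\sqrt{2L\omega}\rfloor$, Step 3 shows that
$\Pb_x(s_*\le\hat Q)=\Pb_x(\tilde R<k)$ is within $2\sqrt{2L\omega}+1/(n+1)$ of
$1-\alpha$. Adding the two errors gives the first inequality. The second follows from
$4\sqrt{2L}\le4L+2$.
\end{proof}

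\end{document}
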